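\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand\bgnd{\textit{b}GND}
\newcommand\E{\mathbb{E}}
\newcommand\X{\mathcal{X}}
\newcommand\samp{\mathcal{S}}
\newcommand\F{\mathcal{F}}

\title{Consistency of Boosted Generalized Normal Distributions:\\
An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The boosted Generalized Normal Distribution (\bgnd) of G\"urlek, de V\'ericourt,
and Lee fits covariate-dependent location and scale parameters with boosted
trees. The existing proof that its scale estimator is uniformly consistent has
two demanding parts: i) An empirical process bound for an unbounded loss; and
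ii) An analysis of the boosting error under early stopping. We prove the same
result, for the same estimator and under the same assumptions, without either
part. With probability tending to one, early stopping is never triggered and the
algorithm outputs exactly the power mean of the absolute residuals in each
region of the tree grid. Consistency then follows from the law of large numbers.
The argument also gives a rate of convergence, shows that sample splitting and
vanishing shrinkage are unnecessary, and determines how many boosting iterations
are needed for consistency.

\medskip\noindent
\textit{Key words}: Distributional Machine Learning, Gradient Boosting,
Generalized Normal Distribution, Consistency
\end{abstract}

\section{Introduction}

Many operational decisions call for a forecast of an entire distribution.
\citet{gurlek} propose the boosted Generalized Normal Distribution (\bgnd) for
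this purpose, and use it to forecast wait and service times in an emergency
department. The method estimates the location function by regression, and then
fits the scale function to the residuals by gradient boosting \citep{friedman}.
Their main theoretical result, Proposition~1, states that the fitted scale
converges in probability to the true one in the uniform norm.

Their proof compares the estimator with the minimizer of the population risk,
and this creates two difficulties. First, the empirical risk has to be shown to
be close to the population risk uniformly over a growing class of functions.
Because the loss is unbounded, this takes a truncation, a correction for the
truncation bias, symmetrization, a contraction inequality, and an entropy bound
in an Orlicz norm. Second, the optimization error has to be bounded at the
iteration where boosting stops, which is done by solving a recurrence on an
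event supplied by the first step. Altogether the proof draws on six lemmas and
two auxiliary propositions. We are not aware of any other proof.

In this paper, we avoid both difficulties by computing the estimator. In the
setting of \citet{gurlek}, trees split on a fixed finite grid, so the empirical
risk has a minimizer in closed form. This minimizer is consistent by the law of
large numbers (Lemma~\ref{lem:lln}). The line search never increases the
empirical risk, so the iterates stay in a bounded set. Once the early stopping
threshold exceeds that bound it has no effect, and boosting converges to the
minimizer (Lemma~\ref{lem:exact}). These two short lemmas make up the proof. The
population risk does not appear in it, and neither does any concentration
inequality.

Several of our steps have counterparts in \citet{gurlek}. They use Minkowski's
inequality (their Lemma~1) and coercivity (their Lemma~6) for the population
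risk, whereas we apply both directly to the sample. Our one-step Taylor bound is
of the same kind as the one in their Proposition~3. That proposition adapts
\citet{lee}, who build on \citet{zhangyu}, and who also write down the
regionwise likelihood estimator for hazards. What we add is the observation that
the \bgnd{} estimator \emph{equals} the regionwise estimator with probability
tending to one, which makes the rest of the machinery unnecessary.

Finally, our approach is related to the literature on boosting as an
optimization method. Summing a descent inequality to force the gradient to zero
is classical; see Zoutendijk's theorem \citep[Theorem~3.2]{nocedal} and
\citet{bertsekas}. The plan of running boosting to its limit and then studying
the empirical minimizer appears in \citet{biau}, who regularize with an $L^2$
penalty. More recently, \citet{chapelle} prove convergence in empirical risk for
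smooth convex losses with a compact sublevel set, and \citet{delong} study
in-sample convergence for a family of tree-boosting methods. These works treat
other algorithms, and we do not invoke their results.

\section{Boosted GND}

We recall the model and estimator of \citet{gurlek}. Fix a shape parameter
$\gamma\ge1$. The data $\{(x_i,y_i)\}_{i=1}^n$ are i.i.d.\ copies of $(X,Y)$,
where $X\in\X\subset\mathbb{R}^p$ has law $P_X$, and the density of $Y$ given
$X=x$ is proportional to
$$
\exp\left(-\frac{|y-\mu(x)|^\gamma}{\gamma\, b(x)^\gamma}\right).
$$
Integration by parts gives
$\int_0^\infty w^\gamma e^{-w^\gamma/\gamma}dw=\int_0^\infty e^{-w^\gamma/\gamma}dw$,
and therefore
\begin{equation}\label{eq:moment}
\E\{|Y-\mu(X)|^\gamma \mid X\}=b(X)^\gamma .
\end{equation}

The split points available to the trees form a grid whose spacing is the
measurement precision of the covariates, and which does not change with $n$. The
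grid partitions $\X$ into boxes $B_j$, called regions. The span $\F$ of the
regression trees consists of the functions that are constant on each region.

\subsection{Estimation Algorithm for \bgnd}\label{sec:alg}

The data are split at random into halves $\samp_1$ and $\samp_2$, of sizes
$n_1=n_2=n/2$. The first stage of the procedure is any tree-boosted regression
on $\samp_1$ whose output $\hat\mu$ satisfies
\begin{equation}\label{eq:muhat}
\|\hat\mu-\mu\|_\infty=o_p(1).
\end{equation}
The second stage sets $\hat b=e^{-\hat\beta/\gamma}$, where $\hat\beta\in\F$ is
obtained by boosting the empirical risk
\begin{equation}\label{eq:risk}
R_n(\beta)=\frac1{n_2}\sum_{i\in\samp_2}
\left\{|y_i-\hat\mu(x_i)|^\gamma e^{\beta(x_i)}-\beta(x_i)\right\}.
\end{equation}
Let $P_n$ be the empirical distribution of $\{x_i\}_{i\in\samp_2}$, and let
$\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of
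$L^2(P_n)$. Write $g_\beta\in\F$ for the gradient of $R_n$ at $\beta$, so that
$\langle g_\beta,f\rangle$ is the derivative of $R_n$ in the direction $f\in\F$.

The algorithm takes an alignment level $\varepsilon\in(0,1]$, a shrinkage factor
$\nu_{n_2}\in(0,1)$, and a stopping threshold $\Psi_{n_2}\to\infty$. Put
$h_m=\nu_{n_2}/(m+1)$. Starting from $\beta_0=0$, it repeats the following steps
for $m=0,1,\dots$
\begin{enumerate}
\item If $g_{\beta_m}=0$, return $\hat\beta=\beta_m$.
\item Choose any $d_m\in\F$ with $\|d_m\|\le1$ and
$\langle g_{\beta_m},d_m\rangle\ge\varepsilon\|g_{\beta_m}\|$.
\item Propose $\beta_{m+1}=\beta_m-t_md_m$, where $t_m$ minimizes
$R_n(\beta_m-td_m)$ over $t\in(0,h_m]$.
\item If $\|\beta_{m+1}\|_\infty\ge\Psi_{n_2}$, discard the proposal and return
$\hat\beta=\beta_m$.
\end{enumerate}
If the loop never returns, then $\hat\beta=\lim_m\beta_m$. We will show that
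$\hat\beta$ is well defined on an event whose probability tends to one, so its
definition elsewhere is immaterial.

Algorithm~2 of \citet{gurlek} is the special case in which $\|d_m\|=1$,
$\Psi_{n_2}e^{\Psi_{n_2}}=n_2^{1/5}$, and $\nu_{n_2}^2(\log n_2)^\gamma$
decreases to zero. Appendix~\ref{app} matches the two descriptions.

\section{Statistical Consistency of \bgnd}

Section~\ref{sec:main} proves the main result, using one deterministic lemma
from Section~\ref{sec:support}. We work under the four conditions of
\citet{gurlek}.

\begin{assumption}\label{a1}
$\X$ is bounded.
\end{assumption}
\begin{assumption}\label{a2}
$P_X$ has a density that lies between two positive constants on $\X$.
\end{assumption}
\begin{assumption}\label{a3}
Each of $\mu$ and $b$ takes its values in a compact subinterval of $(0,\infty)$.
\end{assumption}
\begin{assumption}\label{a4}
$\mu$ and $b^\gamma$ coincide with their $P_X$-averages on every region.
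Equivalently, $\mu,b\in\F$.
\end{assumption}

\begin{remark}\label{rem:finite}
By Assumption~\ref{a1} there are finitely many regions $B_1,\dots,B_J$, and by
Assumption~\ref{a2} each has $P_X(B_j)>0$. The original proof rests on the same
two facts; see Remark~2 and the entropy integral in Section~3.2 of
\citet{gurlek}.
\end{remark}

\subsection{Consistency of $(\hat\mu,\hat b)$}\label{sec:main}

Since \eqref{eq:muhat} is part of the specification of the first stage, the
result to be proved concerns the scale.

\begin{proposition}[{\citealp[Proposition~1]{gurlek}}]\label{prop:main}
If Assumptions~\ref{a1}--\ref{a4} hold, then $\|\hat b-b\|_\infty=o_p(1)$.
\end{proposition}

We compare $\hat b$ with the regionwise power mean of the absolute residuals.
Let $I_j=\{i\in\samp_2:x_i\in B_j\}$, and define $\tilde b\in\F$ by
\begin{equation}\label{eq:btilde}
\tilde b|_{B_j}=
\Big(\frac1{|I_j|}\sum_{i\in I_j}|y_i-\hat\mu(x_i)|^\gamma\Big)^{1/\gamma},
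\end{equation}
with the value $0$ when $I_j$ is empty.

\begin{lemma}\label{lem:lln}
$P_n(B_j)\to_p P_X(B_j)$ for every $j$, and $\|\tilde b-b\|_\infty=o_p(1)$.
\end{lemma}

\begin{proof}
The law of large numbers, \eqref{eq:moment}, and Assumption~\ref{a4} give
$$
P_n(B_j)=\frac{|I_j|}{n_2}\to_p P_X(B_j)>0,
\qquad
\frac1{n_2}\sum_{i\in I_j}|y_i-\mu(x_i)|^\gamma\to_p P_X(B_j)\,(b|_{B_j})^\gamma .
$$
Define $b^\circ$ by \eqref{eq:btilde} with $\mu$ in place of $\hat\mu$. Taking
ratios in each of the finitely many regions shows that
$\|b^\circ-b\|_\infty=o_p(1)$. Minkowski's inequality for the uniform measure on
$I_j$ gives $\|\tilde b-b^\circ\|_\infty\le\|\hat\mu-\mu\|_\infty$, which is
$o_p(1)$ by \eqref{eq:muhat}.
\end{proof}

Suppose that $\tilde b>0$ on every region. Then $\hat\rho=\min_jP_n(B_j)$ is
positive, and we may set $\tilde\beta=-\gamma\log\tilde b$. Grouping the terms
of \eqref{eq:risk} by region gives
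$R_n(\beta)=\int(e^{\beta-\tilde\beta}-\beta)\,dP_n$ for $\beta\in\F$. With
$\phi(u)=e^u-1-u\ge0$, the excess empirical risk and the gradient are therefore
\begin{equation}\label{eq:D}
D(\beta):=R_n(\beta)-R_n(\tilde\beta)=\int\phi(\beta-\tilde\beta)\,dP_n,
\qquad
g_\beta=e^{\beta-\tilde\beta}-1 .
\end{equation}
Put $A=1+D(0)/\hat\rho$.

\begin{proof}[Proof of Proposition~\ref{prop:main}]
By Lemma~\ref{lem:lln}, the vector $(P_n(B_j),\tilde b|_{B_j})_{j\le J}$
converges in probability to a point of $(0,\infty)^{2J}$. On this open set,
$\|\tilde\beta\|_\infty+A$ is a fixed continuous function of the vector, so it
converges in probability to a finite constant. Since $\Psi_{n_2}\to\infty$, the
event
\begin{equation}\label{eq:good}
\tilde b>0\ \text{ on every region}
\qquad\text{and}\qquad
\|\tilde\beta\|_\infty+A<\Psi_{n_2}
\end{equation}
has probability tending to one. On this event $\hat b=\tilde b$ by
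Lemma~\ref{lem:exact} below, and Lemma~\ref{lem:lln} completes the proof.
\end{proof}

\subsection{Supporting result}\label{sec:support}

\begin{lemma}\label{lem:exact}
For any data set that satisfies \eqref{eq:good}, the algorithm is well defined
and $\hat\beta=\tilde\beta$.
\end{lemma}

\begin{proof}
\emph{The threshold is never reached.}
The function $t\mapsto D(\beta_m-td_m)$ has slope
$-\langle g_{\beta_m},d_m\rangle<0$ at $t=0$, so its minimum over $[0,h_m]$ is
attained in $(0,h_m]$. Hence $t_m$ exists, and every proposal satisfies
$D(\beta_{m+1})\le D(\beta_m)\le D(0)$. Each region has $P_n$-mass at least
$\hat\rho$, so \eqref{eq:D} gives
\begin{equation}\label{eq:sup}
\|\phi(\beta-\tilde\beta)\|_\infty\le D(\beta)/\hat\rho
\qquad\text{for all }\beta\in\F .
\end{equation}
Since $|u|\le1+\phi(u)$, it follows that $\beta_0$ and all proposals lie within
$A$ of $\tilde\beta$ in the uniform norm. By \eqref{eq:good}, Step~4 never
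returns.

\emph{The iterates reach or converge to $\tilde\beta$.}
From $\|d_m\|\le1$ we get $\|d_m\|_\infty\le\hat\rho^{-1/2}$. For $t\in[0,1]$,
the second derivative of $D(\beta_m-td_m)$ is thus
$$
\int e^{\beta_m-\tilde\beta-td_m}\,d_m^2\,dP_n\le L:=\exp(A+\hat\rho^{-1/2}).
$$
The line search does at least as well as the full step $h_m$, so by Taylor's
theorem
$$
D(\beta_{m+1})\le D(\beta_m-h_md_m)
\le D(\beta_m)-\varepsilon h_m\|g_{\beta_m}\|+Lh_m^2/2 .
$$
Summing, and using $D\ge0$ and $\sum_mh_m^2<2$, we find that after any number
$M$ of updates,
\begin{equation}\label{eq:sum}
\varepsilon\sum_{m<M}h_m\|g_{\beta_m}\|\le D(0)+L .
\end{equation}
Now $\beta_m-\tilde\beta=\log(1+g_{\beta_m})$ by \eqref{eq:D}. If Step~1
returns, it therefore returns $\tilde\beta$. Otherwise \eqref{eq:sum} holds for
all $M$, and since $\sum_mh_m=\infty$, we have $g_{\beta_m}\to0$ along a
subsequence. Along it $\beta_m\to\tilde\beta$ and $D(\beta_m)\to0$. As
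$D(\beta_m)$ is nonincreasing, it tends to $0$ along the whole sequence. Finally
$\phi(u)\to0$ forces $u\to0$, so \eqref{eq:sup} yields $\beta_m\to\tilde\beta$.
\end{proof}

The proof of Proposition~\ref{prop:main} is now complete. The rest of the paper
records some consequences of the argument.

\begin{remark}\label{rem:other}
\citet{gurlek} allow other boosting routines to be used for minimizing $R_n$.
Every routine whose output $\hat\beta\in\F$ satisfies
$R_n(\hat\beta)\le\inf_{\F}R_n+o_p(1)$ is consistent as well. Indeed, then
$D(\hat\beta)=o_p(1)$, so $\|\hat\beta-\tilde\beta\|_\infty=o_p(1)$ by
\eqref{eq:sup}, and Lemma~\ref{lem:lln} applies.
\end{remark}

\begin{remark}
We did not use the independence of $\hat\mu$ and $\samp_2$, so both stages may
be fit on the full sample, provided that \eqref{eq:muhat} holds. No rate was
imposed on $\nu_{n_2}$ or $\Psi_{n_2}$. The form of the GND entered only through
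\eqref{eq:moment}, so the result holds for any conditional law with that moment.
\end{remark}

\begin{remark}
The GND has finite moments of all orders, so the two averages in the proof of
Lemma~\ref{lem:lln} have variance $O(n^{-1})$. Hence
$\|b^\circ-b\|_\infty=O_p(n^{-1/2})$, and
$$
\|\hat b-b\|_\infty\le\|\hat\mu-\mu\|_\infty+O_p(n^{-1/2}).
$$
\end{remark}

\section{Fitting \bgnd{} with Finitely Many Trees}

The algorithm of \citet{gurlek} places no limit on the number of iterations.
Inequality \eqref{eq:sum} also tells us what happens when a limit is imposed.

\begin{proposition}\label{prop:finite}
Fix $\varepsilon\in(0,1]$ and deterministic sequences $\nu_{n_2}\in(0,1)$ and
$M_n\in\{2,3,\dots\}$. Let the algorithm return $\beta_{M_n}$ if it has not
returned earlier. Then $\|\hat b-b\|_\infty=o_p(1)$ for every model satisfying
Assumptions~\ref{a1}--\ref{a4} if and only if $\nu_{n_2}\log M_n\to\infty$.
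\end{proposition}

\begin{proof}
Suppose that $\nu_{n_2}\log M_n\to\infty$, and work on the event
\eqref{eq:good}. An earlier return gives $D(\hat\beta)=0$. Otherwise,
$\phi(u)\le u(e^u-1)$ and the Cauchy--Schwarz inequality show that for $m<M_n$,
$$
D(\hat\beta)\le D(\beta_m)
\le\langle g_{\beta_m},\beta_m-\tilde\beta\rangle\le A\|g_{\beta_m}\| .
$$
Insert this into \eqref{eq:sum} and use $\sum_{m<M_n}h_m\ge\nu_{n_2}\log M_n$ to
get
$$
D(\hat\beta)\le\frac{A\{D(0)+L\}}{\varepsilon\,\nu_{n_2}\log M_n}.
$$
The numerator is $O_p(1)$ by Lemma~\ref{lem:lln}, so Remark~\ref{rem:other}
gives consistency.

Conversely, suppose that $\nu_{n_2}\log M_n\le C$ along a subsequence. There
$\|\hat\beta\|\le\sum_{m<M_n}h_m\le C+1$, so $\hat b(x_i)\ge e^{-(C+1)/\gamma}$
for some $i\in\samp_2$. Consistency thus fails for the constant scale
$b\equiv e^{-(C+2)/\gamma}$.
\end{proof}

\section{Discussion}

Under the conditions of \citet{gurlek}, the \bgnd{} scale estimator agrees with
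the explicit formula \eqref{eq:btilde} with probability tending to one. For
$\gamma=2$ this formula is the root mean squared residual in each region, and
for $\gamma=1$ it is the mean absolute residual. This is why the ordinary law of
large numbers is enough for consistency.

The same identity clarifies the scope of the guarantee. It describes the regime
in which the grid is fixed and every region holds many observations. When the
grid is fine relative to the sample, shallow trees and cross-validated stopping
pool information across regions, and neither proof measures the benefit of doing
so. Uniform deviation bounds such as Proposition~2 of \citet{gurlek}, which we
bypass and do not reprove, may be useful in that regime.

\appendix
\section{Correspondence with the original algorithm}\label{app}

In the notation of Algorithm~2 of \citet{gurlek}, our direction $d_m$ is
$g^\varepsilon_{\beta_m}$, and our step $t_m$ is $\varrho_m\nu_{n_2}/(m+1)$ with
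$\varrho_m\in(0,1]$. Their output is the sum of the first $\hat m$ updates. The
case $\hat m=\infty$ is explicitly allowed in the proof of their Proposition~3,
and it corresponds to our $\lim_m\beta_m$.

One convention needs comment. The Taylor and convexity inequalities in that
proof use $\langle g_\beta,f\rangle$ as the directional derivative of $R_n$.
This is the definition in Section~\ref{sec:alg}, and also the one in
\citet{lee}. The formula printed in their Algorithm~2, with its inner sum read
over $i\in I_j$, instead lists the partial derivatives
$v_j=P_n(B_j)\,g_\beta|_{B_j}$. These form the gradient for the Euclidean inner
product on the $J$ region values.\footnote{A gradient has to be paired with its
own inner product. Pairing $v$ with $\langle\cdot,\cdot\rangle$ would count the
weights $P_n(B_j)$ twice. For small $\varepsilon$ this can admit directions
along which the risk increases, and then the line search over $(0,h_m]$ has no
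solution.}

Our proof also covers the Euclidean convention. If $d\in\F$ has Euclidean length
$|d|_2=1$ and $\sum_jv_j\,d|_{B_j}\ge\varepsilon|v|_2$, then $\|d\|\le1$ and
$$
\langle g_\beta,d\rangle=\sum_jv_j\,d|_{B_j}
\ge\varepsilon|v|_2\ge\varepsilon\hat\rho^{1/2}\|g_\beta\| .
$$
So $d$ is admissible in Step~2 at alignment level $\varepsilon\hat\rho^{1/2}$.
Lemma~\ref{lem:exact} is deterministic and holds at every positive alignment
level, and the event \eqref{eq:good} does not involve that level. Hence
Proposition~\ref{prop:main} holds under either convention.

\end{document}
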